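# The a priori information needed for bilevel equilibrium problems with an asymptotically nonexpansive constraint

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Iterative methods involving an asymptotically nonexpansive mapping $T$ customarily assume something about how fast the Lipschitz constants $1+\theta_n$ of $T^n$ approach $1$. We determine when such knowledge is needed, for bounded feasible sets in an infinite-dimensional real Hilbert space and for methods that evaluate $T$ finitely often per iteration. Let $\Theta$ be a Borel, or more generally analytic, class of nonincreasing null sequences known to contain $\{\theta_n\}$. If one null sequence eventually dominates each member of $\Theta$, then a single method converges strongly to the solution of every Lipschitz, strongly monotone equilibrium problem over the common fixed points of $T$ and countably many demiclosed quasi-nonexpansive mappings. Otherwise, no deterministic method can guarantee even weak convergence to a fixed point of $T$ lying in one known hyperplane, although such a point exists. For the class of all asymptotically nonexpansive mappings, no randomized method achieves this with probability at least $3/4$ on every instance. In contrast, when $\mathrm{Fix}(T)$ is the only constraint, we construct a strongly convergent method that uses no information on $\{\theta_n\}$.

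**KEYWORDS** Bilevel equilibrium problem; asymptotically nonexpansive mapping; common fixed point problem; self-adaptive method; impossibility theorem

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 47H09; 47J25; 65K15; 03E15

## 1. Introduction

Equilibrium problems give a common language to optimization, variational inequalities and games. In a bilevel problem the feasible set is itself a set of solutions, and one has to select a distinguished point from it.

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Given a bifunction $\Gamma:C\times C\to\mathbb R$ and a set $\Xi\subset C$, the problem $\mathrm{EP}(\Xi,\Gamma)$ is to find $g^*\in\Xi$ with
$$\Gamma(g^*,y)\ge0\qquad\forall y\in\Xi .$$
Ceng, Ghosh, Rehman and Tan [1], continuing [2,3], studied the monotone bilevel split equilibrium problem (MBSEP). There $\Gamma$ is strongly monotone and $\Xi$ is an intersection of several solution sets. One of them is the fixed point set of a mapping $T$ that is asymptotically nonexpansive in the sense of Goebel and Kirk [4]:
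$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|,\qquad \theta_n\to0. \tag{1}$$
The upper-level stepsizes $\sigma_n$ in [1] are subject to
$$\sigma_n\to0,\qquad \sum_n\sigma_n=\infty,\qquad \theta_n/\sigma_n\to0,\qquad \sum_n\theta_n<\infty. \tag{2}$$

Conditions of this kind run through the subject. Schu's weak convergence theorem [5] assumes summability. The strongly convergent methods of Shimizu and Takahashi [6] and of Kim and Xu [7] avoid summability by building the numbers $\theta_n$ into the iteration.

Two kinds of result need no such information. The Cesàro means of an orbit converge weakly to a fixed point [8], but they neither select a point nor accommodate a second constraint. Dehghan's hybrid method [9] converges strongly, but each step requires the closed convex hull of a whole set of approximate fixed points, which finitely many evaluations of $T$ do not provide.

Meanwhile, self-adaptive rules have removed the need to know operator norms [10] and Lipschitz constants [11]. The rule of [1] for the split constraint is of this type. It is natural to ask whether an adaptive method can also dispense with all knowledge of $\{\theta_n\}$, and if not, how much must be known.

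We answer both questions for bounded $C$ and for methods that make finitely many evaluations of $T$ per iteration. The upper-level bifunction is assumed Lipschitz and strongly monotone.

- **Exact characterization (Theorem 3.1).** In infinite dimensions, an analytic class of nonincreasing null sequences can be handled by one deterministic method if and only if a single null sequence eventually dominates each of its members. That sequence may decay arbitrarily slowly. Without it, even weak convergence to a point of $\mathrm{Fix}(T)\cap D$ cannot be guaranteed, for one fixed hyperplane $D$.
- **Randomization (Theorem 5.2).** For the class of all asymptotically nonexpansive mappings, the impossibility extends to randomized methods with success probability at least $3/4$.
- **One constraint is different (Theorem 3.3).** If $\Xi=\mathrm{Fix}(T)$, strong convergence is possible with no information on $\{\theta_n\}$. For separable $C$, the same holds with an additional convex constraint that satisfies a Slater condition.

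The negative results rest on a mapping that behaves like a shift for as long as we wish and can afterwards acquire a fixed ray with a prescribed small slope. The only cost is a slight expansion in finitely many of its iterates.

The closest results in spirit that we know are Bakushinskii's theorem that regularization cannot do without the noise level [12], Hansen's study of the number of limits a computation needs [13], and Neumann's work on the computability of fixed points of nonexpansive mappings [14]. We use the resisting oracle technique of Nemirovsky and Yudin [15] and a dichotomy of Kechris and Saint Raymond [16]. The sufficiency half of Theorem 3.1 adapts the hybrid steepest descent argument [17] and is the routine part.

Section 2 collects the tools, and Section 3 contains the main theorems. Section 4 applies them to the MBSEP. Section 5 gives an explicit family of examples and treats randomized methods, and Section 6 concludes.

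## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_C$ for the metric projection, and $\mathrm{Lip}$ for the least Lipschitz constant. Hyperplanes are closed and affine.

**Definition 2.1.** A *rate* is a nonincreasing sequence $\theta=\{\theta_n\}\subset[0,\infty)$ tending to $0$. A mapping $T:C\to C$ *has rate* $\theta$ if (1) holds. It is *of class* $\Theta$ if it has a rate belonging to $\Theta$. A *majorant* of $\Theta$ is a null sequence $\{b_n\}\subset[0,\infty)$ such that every $\theta\in\Theta$ satisfies $\theta_n\le b_n$ for all sufficiently large $n$, where the threshold may depend on $\theta$.

Every asymptotically nonexpansive mapping has a rate, since $\theta_n$ can be replaced by $\sup_{m\ge n}\theta_m$. Classes of rates are regarded as subsets of $\mathbb R^{\mathbb N}$. A class is *analytic* if it is a continuous image of a Polish space; all Borel classes are analytic.

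**Definition 2.2.** A *deterministic method* knows $\Theta$ and all problem data other than $T$. It chooses queries $u_1,u_2,\ldots\in C$, each as an arbitrary function of the earlier answers $Tu_i$. After the $n$th answer it returns a point $x_n\in\mathcal H$. A *randomized method* may also use a random seed, and its queries and outputs are random variables for each fixed $T$.

Every iteration with finitely many evaluations of $T$ per step fits this definition, after repeating outputs or adding dummy queries. Line searches, inertial terms, powers $T^n$ and exact subproblems that do not involve $T$ are all allowed. Exact solution of an implicit equation in $T$ is not.

**Lemma 2.3.** *Let $C$ be nonempty, bounded, closed and convex, and let $T:C\to C$ have rate $\theta$.*

*(i) [4,18] The set $\mathrm{Fix}(T)$ is closed and convex, and $I-T$ is demiclosed at zero: $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $Tx=x$.*

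*(ii) The closed convex hull of every orbit $\{T^nx:n\ge0\}$ meets $\mathrm{Fix}(T)$.*

*Proof of (ii).* This is the usual asymptotic centre argument. Put $\phi(z)=\limsup_n\|T^nx-z\|^2$. The function $\phi-\|\cdot\|^2$ is convex and continuous, so $\phi$ has a unique minimizer $w$, and $\phi(z)\ge\phi(w)+\|z-w\|^2$. Projecting onto the closed convex hull of the orbit does not increase $\phi$, so $w$ lies in that hull. From $\phi(T^mw)\le(1+\theta_m)^2\phi(w)$ we get $T^mw\to w$. Continuity gives $Tw=w$. ∎

**Lemma 2.4 ([19]).** *Let $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\delta_n$, where $\gamma_n\in(0,1)$ for large $n$, $\sum\gamma_n=\infty$ and $\limsup\delta_n\le0$. Then $a_n\to0$.*

A *tree* is a nonempty set of finite sequences of nonnegative integers, called *nodes*, that is closed under initial segments. A *branch* is an infinite sequence all of whose initial segments are nodes. A node is *splitting* if it has infinitely many immediate successors. A tree is *superperfect* if every node extends to a splitting node.

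**Lemma 2.5 (Kechris, Saint Raymond; see [16]).** *Let $\mathcal N$ be an analytic set of sequences of nonnegative integers. Either one sequence eventually dominates every member of $\mathcal N$, or $\mathcal N$ contains all branches of a superperfect tree.*

The next lemma tilts a fixed point without changing a mapping far from that point.

**Lemma 2.6.** *Let $\Sigma$ be the unit sphere of a Hilbert space $E$. Let $d,e\in\Sigma$ be orthogonal, let $0<\alpha\le1/4$, and put $f=e\cos\alpha+d\sin\alpha$. Suppose that $U:\Sigma\to\Sigma$ is Lipschitz with $\mathrm{Fix}(U)=\{e\}$, and that $\chi:\Sigma\to[0,1]$ is $2$-Lipschitz with $\chi(e)=1$. Then there is a positively homogeneous, norm-preserving mapping $\widetilde U:E\to E$ such that:*

*(i) $\mathrm{Fix}(\widetilde U)=\{\lambda f:\lambda\ge0\}$;*

*(ii) $\mathrm{Lip}(\widetilde U^n)\le\max\{1,(1+8\alpha)\mathrm{Lip}(U^n)\}$ for all $n\ge1$;*

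*(iii) $\widetilde Ux=Ux$ whenever $x\in\Sigma$ and $\chi(x)=\chi(Ux)=0$.*

*Proof.* Let $R_\varphi$ be the rotation through the angle $\varphi$ from $e$ towards $d$, acting as the identity on $\{d,e\}^\perp$. Define $h:\Sigma\to\Sigma$ by $h(x)=R_{\alpha\chi(x)}x$. Since $\|R_\varphi-R_\psi\|\le|\varphi-\psi|$,
$$(1-2\alpha)\|x-y\|\le\|h(x)-h(y)\|\le(1+2\alpha)\|x-y\| .$$
For each $y\in\Sigma$, the mapping $x\mapsto R_{-\alpha\chi(x)}y$ is a contraction of $\Sigma$, and its fixed point satisfies $h(x)=y$. Thus $h$ is bijective, and
$$\mathrm{Lip}(h)\,\mathrm{Lip}(h^{-1})\le\frac{1+2\alpha}{1-2\alpha}\le1+8\alpha .$$
Also $h(e)=f$, and $h$ fixes every zero of $\chi$.

Set $\widetilde U(\lambda x)=\lambda\,h(U(h^{-1}x))$ for $x\in\Sigma$ and $\lambda\ge0$. Properties (i) and (iii) are immediate. On $\Sigma$ we have $\widetilde U^n=h\circ U^n\circ h^{-1}$. Property (ii) now follows from
$$\|\lambda x-\mu y\|^2=(\lambda-\mu)^2+\lambda\mu\|x-y\|^2\qquad(x,y\in\Sigma).\qquad∎$$

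## 3. Main results

We use the following assumptions.

**(A1)** The set $C\subset\mathcal H$ is nonempty, bounded, closed and convex, and $T:C\to C$ has a rate $\theta$.

**(A2)** The bifunction $\Gamma:C\times C\to\mathbb R$ vanishes on the diagonal, is convex in its second variable, and is $K$-Lipschitz in each variable for some $K>0$. For some $\nu>0$,
$$\Gamma(x,y)+\Gamma(y,x)\le-\nu\|x-y\|^2\qquad\forall x,y\in C.$$

**(A3)** For $k\ge1$, the mapping $Q_k:C\to\mathcal H$ satisfies $\|Q_kx-z\|\le\|x-z\|$ for all $x\in C$ and $z\in\mathrm{Fix}(Q_k)$, and $I-Q_k$ is demiclosed at zero. The set $\Xi=\mathrm{Fix}(T)\cap\bigcap_k\mathrm{Fix}(Q_k)$ is nonempty.

Then $\Xi$ is bounded, closed and convex. Hence $\mathrm{EP}(\Xi,\Gamma)$ has a solution $g^*$ [20], which is unique by strong monotonicity.

---

**Algorithm 1**

**Initialization:** Choose $x_1\in C$ and stepsizes $\sigma_n>0$.

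**Iterative Steps:**

**Step 1.** Compute
$$y_n=P_C\Big(x_n+\tfrac14(T^nx_n-x_n)+\tfrac14(T^{n+1}x_n-x_n)+\sum_{k=1}^n2^{-k-2}(Q_kx_n-x_n)\Big).$$

**Step 2.** Compute $x_{n+1}=\operatorname{argmin}\{\sigma_n\Gamma(y_n,y)+\tfrac12\|y-y_n\|^2:y\in C\}$.

**Step 3.** Increase $n$ by one and go to Step 1.

---

**Theorem 3.1.** *Let $\mathcal H$ be infinite-dimensional and let $\Theta$ be a nonempty analytic class of rates. The following statements are equivalent.*

*(i) $\Theta$ has a majorant.*

*(ii) There is one sequence $\{\sigma_n\}$ for which Algorithm 1 converges strongly to $g^*$ whenever (A1)–(A3) hold and $T$ is of class $\Theta$.*

*(iii) For every bounded closed convex set $C$ and every hyperplane $D$, some deterministic method converges weakly to a point of $\mathrm{Fix}(T)\cap D$ for all $T:C\to C$ of class $\Theta$ for which this set is nonempty.*

*(iv) For every such $C$ and $D$, some deterministic method converges strongly to the point of $\mathrm{Fix}(T)\cap D$ for all $T:C\to C$ of class $\Theta$ for which this set is a singleton.*

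*If (i) fails, then each of (iii) and (iv) fails for a pair $(C,D)$ that does not depend on $\Theta$.*

**Proof.** Statement (ii) implies (iii) and (iv): take $Q_k=P_D$ and $\Gamma(x,y)=\langle x,y-x\rangle$. Claim 1 below shows that (i) implies (ii), with $\sigma_n=\sqrt{b_n}+1/n$. Claims 2–7 show that (iii) and (iv) both fail when (i) does.

**Claim 1.** *Under (A1)–(A3), if $\sigma_n\to0$, $\sum\sigma_n=\infty$ and $\theta_n/\sigma_n\to0$, then Algorithm 1 converges strongly to $g^*$.*

Put $a_n=\|x_n-g^*\|^2$, $c=(2+\theta_1)(\operatorname{diam}C)^2$ and
$$\rho_n=\tfrac14\|T^nx_n-x_n\|^2+\tfrac14\|T^{n+1}x_n-x_n\|^2+\sum_{k=1}^n2^{-k-2}\|Q_kx_n-x_n\|^2 .$$
The point projected in Step 1 is a convex combination in which $x_n$ has weight at least $1/4$. The identity for the squared norm of a convex combination therefore gives
$$\|y_n-x_n\|^2\le\rho_n,\qquad \|y_n-g^*\|^2\le a_n+c\theta_n-\tfrac14\rho_n .$$
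The objective in Step 2 is $1$-strongly convex, and $-\Gamma(y_n,x_{n+1})\le K\|x_{n+1}-y_n\|$. Hence
$$\begin{aligned}a_{n+1}&\le\|y_n-g^*\|^2-\|x_{n+1}-y_n\|^2+2\sigma_n[\Gamma(y_n,g^*)-\Gamma(y_n,x_{n+1})]\\&\le\|y_n-g^*\|^2+2\sigma_n\Gamma(y_n,g^*)+K^2\sigma_n^2 .\end{aligned}$$
By (A2), $\Gamma(y_n,g^*)\le-\nu a_n-\Gamma(g^*,x_n)+K\sqrt{\rho_n}$. Using $2K\sigma_n\sqrt{\rho_n}\le\rho_n/8+8K^2\sigma_n^2$, we obtain
$$a_{n+1}\le(1-2\nu\sigma_n)a_n+\sigma_n\xi_n,\qquad \xi_n=\frac{c\theta_n}{\sigma_n}+9K^2\sigma_n-2\Gamma(g^*,x_n)-\frac{\rho_n}{8\sigma_n}.$$

Suppose that $\xi_n\ge\delta>0$ along a subsequence. Along it, $\rho_n=O(\sigma_n)\to0$. Thus $Q_kx_n-x_n\to0$ for each $k$, and
$$\|x_n-Tx_n\|\le\|x_n-T^{n+1}x_n\|+(1+\theta_1)\|T^nx_n-x_n\|\to0 .$$
All weak cluster points of the subsequence therefore lie in $\Xi$. Since $\Gamma(g^*,\cdot)$ is weakly lower semicontinuous, $\liminf\Gamma(g^*,x_n)\ge0$ along it. This contradicts $\xi_n\ge\delta$. So $\limsup\xi_n\le0$, and Lemma 2.4 proves the claim.

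We now construct the sets $C$ and $D$. Let $E=\ell_2$, fix a unit vector $d\in E$, and put $\alpha_j=2^{-j-3}$ for $j\ge1$. Let $\mathcal H_0$ be $\mathbb R$ or $\ell_2$, and let $\Pi\subset\mathcal H_0$ be bounded, closed and convex. Let $\pi_j:\mathcal H_0\to\mathbb R$ be $1$-Lipschitz affine functions with values in $[0,1]$ on $\Pi$. These data will be chosen in Claims 6 and 7.

Identify $\mathcal H_0\oplus E\oplus E\oplus\cdots$ with a closed subspace of $\mathcal H$, and write its points as $(t,p_1,p_2,\ldots)$. The coordinates extend to $\mathcal H$ by orthogonal projection; $t(x)$ denotes the first coordinate of $x$. Within this subspace define
$$C=\{(t,p):t\in\Pi,\ \|p_j\|\le2^{-j}\pi_j(t)\text{ for all }j\},$$
and on $\mathcal H$ define
$$\Lambda=\sum_{j\ge1}2^{-j}\big(2^{-j}\pi_j(t)\sin\alpha_j-\langle p_j,d\rangle\big),\qquad D=\{\Lambda=0\}.$$
The set $C$ is bounded, closed and convex. The function $\Lambda$ is continuous, affine and nonconstant, so $D$ is a hyperplane.

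We consider mappings
$$T(t,p)=(t,T_1p_1,T_2p_2,\ldots), \tag{3}$$
whose *blocks* $T_j:E\to E$ satisfy $\|T_jp\|\le\|p\|$. Such mappings send $C$ into $C$, and
$$\mathrm{Lip}(T^n)\le\max\{1,\sup\nolimits_j\mathrm{Lip}(T_j^n)\}. \tag{4}$$
Call block $j$ *dormant* if $\mathrm{Fix}(T_j)=\{0\}$. Call it *active* if $\mathrm{Fix}(T_j)$ is the ray through a unit vector $f_j$ with $\langle f_j,d\rangle=\sin\alpha_j$.

**Claim 2.** *If every block is dormant or active, then $(t,p)\mapsto t$ maps $\mathrm{Fix}(T)\cap D$ bijectively onto*
$$\{t\in\Pi:\pi_j(t)=0\text{ for every dormant }j\}.$$

At a fixed point in $C$, every term of $\Lambda$ is nonnegative. So $\Lambda=0$ exactly when all terms vanish. For a dormant block we have $p_j=0$, and its term vanishes exactly when $\pi_j(t)=0$. For an active block we have $p_j=\lambda f_j$ with $0\le\lambda\le2^{-j}\pi_j(t)$, and its term vanishes exactly when $\lambda=2^{-j}\pi_j(t)$. This proves the claim.

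From now on, *time $q$* is the moment just after $q$ queries have been answered.

**Claim 3.** *The queries to block $j$ can be answered so that both of the following hold.*

*(a) At any time $q$, the block can be* activated*: it can be defined on all of $E$ as an active block that agrees with all earlier answers and satisfies*
$$\mathrm{Lip}(T_j^n)\le1+2^{-j}\quad(n\le q),\qquad \mathrm{Lip}(T_j^n)\le1\quad(n>q). \tag{5}$$

*(b) If the block is never activated, all answers agree with a dormant nonexpansive linear block.*

Maintain two orthonormal lists $v_1,\ldots,v_m$ and $w_1,\ldots,w_m$, initially empty, with $w_i\perp v_k$ whenever $k\le i$. Write
$$V=\operatorname{span}\{v_1,\ldots,v_m\},\qquad Ap=\sum_i\langle p,v_i\rangle w_i .$$
If the $j$th component $p$ of a query is not in $V$, first extend the lists. Take for $v_{m+1}$ the normalization of $p-P_Vp$, and for $w_{m+1}$ a unit vector orthogonal to $v_1,\ldots,v_{m+1},w_1,\ldots,w_m$. Then answer $Ap$. Later extensions do not change $A$ on the current $V$.

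If this continues forever, the answers agree with the partial isometry $A$ defined by the complete lists. Suppose $Ap=p\ne0$. Equality of norms gives $p=\sum_i\beta_iv_i$. For the least $i$ with $\beta_i\neq0$ we get
$$\beta_i=\langle Ap,v_i\rangle=\sum_{k\ge i}\beta_k\langle w_k,v_i\rangle=0,$$
a contradiction. This proves (b).

At time $q$ we have $m\le q$. Since $Aw_i\in\operatorname{span}\{w_{i+1},\ldots,w_m\}$, it follows that $A^{q+1}=0$. Choose a unit vector $e$ orthogonal to $d$ and to both lists, and put
$$Up=Ap+\|p-P_Vp\|\,e .$$
This mapping is nonexpansive and preserves norms. Because $Ae=0$, we have $U^np=A^np+\lambda_ne$ with $\lambda_n\ge0$. Hence $U^np=\|p\|e$ for $n>q$. So the restriction of $U$ to the unit sphere has $e$ as its only fixed point, and its $n$th iterate is constant for $n>q$.

Apply Lemma 2.6 with $\alpha=\alpha_j$ and $\chi(p)=|\langle p,e\rangle|$, and set $T_j=\widetilde U$. This block is active and satisfies (5). For $p\in V$, both $p$ and $Up=Ap$ are orthogonal to $e$, so $T_jp=Ap$. This proves (a).

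After activation, we answer with $T_j$. Every infinite run of this procedure thus defines a mapping (3) on which the method produces exactly that run. Its dormant blocks are those that were never activated.

For a rate $\theta$, put $N_\theta(j)=\#\{n\ge1:\theta_n\ge2^{-j}\}$. This sequence is nondecreasing in $j$. By (4) and (5):
$$\text{if each active block $j$ was activated at a time at most }N_\theta(j),\text{ then $T$ has rate }\theta. \tag{6}$$

**Claim 4.** *If $\Theta$ has no majorant, there is a superperfect tree each of whose branches equals $N_\theta$ for some $\theta\in\Theta$.*

The map $\theta\mapsto N_\theta$ is Borel, so $\{N_\theta:\theta\in\Theta\}$ is analytic. Suppose a sequence $G$ eventually dominates each member of this set. We may take $G$ strictly increasing. Put $b_n=2^{-j}$ for $G(j)<n\le G(j+1)$, and $b_n=1$ for $n\le G(1)$. For $\theta\in\Theta$ and large $j$, the inequality $n>G(j)\ge N_\theta(j)$ gives $\theta_n<2^{-j}$. So $\{b_n\}$ is a majorant, contrary to the hypothesis. Lemma 2.5 now gives the tree.

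Fix this tree and a set $\mathcal I$ of block indices. We run the method in *phases*. At the start of each phase there are a time $q$ and a splitting node $s=(s_1,\ldots,s_{l-1})$ with the following property:

$(*)$ Every block activated so far has an index $j<l$ and was activated at a time at most $s_j$. All blocks in $\mathcal I\cap[1,l)$ have been activated.

Initially we take $q=0$ and any splitting node, and activate the blocks in $\mathcal I\cap[1,l)$.

In a phase we choose a set of indices $O\subset[l,\infty)$ and an unbounded branch $N$ through $s$ with $N(l)\ge q$. Such a branch exists because $s$ is splitting and the tree is superperfect. While the phase lasts, we activate each $j\in O$ at time $N(j)$. Since $N$ is nondecreasing and unbounded, only finitely many blocks are activated by any given time.

**Claim 5.** *A phase can be ended at any time $q'>q$ so that $(*)$ holds for the next phase, with the new value of $l$ as large as desired. Whether some phase lasts forever or there are infinitely many phases, the resulting $T$ is of class $\Theta$.*

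To end a phase at time $q'$, choose a splitting node $s'=(s'_1,\ldots,s'_{l'-1})$ extending $s$, with $s'_l\ge q'$. Take $l'$ larger than every index activated so far, and as large as desired. Activate the remaining blocks in $\mathcal I\cap[l,l')$. Nodes are nondecreasing, so $s'_j\ge q'$ for $l\le j<l'$. Thus $(*)$ holds for $q'$ and $s'$.

If a phase lasts forever, (6) applies to its branch $N$. If there are infinitely many phases, their nodes form a branch, and (6) applies to that branch. In the latter case every block in $\mathcal I$ is active.

**Claim 6.** *If $\Theta$ has no majorant, then (iii) fails.*

Take $\Pi=[0,1]$, with $\pi_j(t)=t$ for odd $j$ and $\pi_j(t)=1-t$ for even $j$. Let $\mathcal I$ contain all indices. Suppose that a method as in (iii) exists for the resulting pair $(C,D)$. We alternate two kinds of phases.

In an *odd phase*, $O$ consists of the odd indices $j\ge l$. If this phase lasted forever, all odd blocks would be active and some even blocks would be dormant. By Claim 2, $\mathrm{Fix}(T)\cap D$ would consist of one point, with $t=1$. By Claim 5, the method would converge weakly to it. So at some time $q'>q$ the output satisfies $t(x_{q'})>2/3$, and we end the phase then.

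In an *even phase*, $O$ consists of the even indices $j\ge l$. By the same argument we can end it at a time $q'>q$ with $t(x_{q'})<1/3$.

The infinite sequence of phases produces a mapping of class $\Theta$ with all blocks active. For this mapping $\mathrm{Fix}(T)\cap D\neq\emptyset$, but $t(x_n)$ does not converge. This is a contradiction.

**Claim 7.** *If $\Theta$ has no majorant, then (iv) fails.*

Take $\Pi=\{t\in\ell_2:t_m\ge0,\ \sum_mt_m\le1\}$. Partition the positive integers into infinite sets $J_1,J_2,\ldots$, and put $j_m=\min J_m$. Define
$$\pi_{j_m}(t)=1-t_m,\qquad \pi_j(t)=t_m\quad(j\in J_m\setminus\{j_m\}),$$
and let $\mathcal I=\{j_1,j_2,\ldots\}$. Suppose that a method as in (iv) exists.

In each phase choose $m$ with $j_m\ge l$, and take
$$O=\big((\mathcal I\cup J_m)\cap[l,\infty)\big)\setminus\{j_m\}.$$
If the phase lasted forever, $j_m$ would be the only dormant index in $\mathcal I\cup J_m$. By Claim 2 there would be exactly one solution, with $t$ equal to the $m$th unit vector. Hence $t_m(x_{q'})>1/2$ at some time $q'>q$. End the phase then, with $l'>j_m$.

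Each $m$ is used in at most one phase. In the final mapping, therefore, all blocks in $\mathcal I$ are active, while every $J_m\setminus\{j_m\}$ contains a dormant block. By Claim 2 there is exactly one solution, and it has $t=0$. But $\|t(x_n)\|>1/2$ infinitely often. This contradiction completes the proof. ∎

**Corollary 3.2.** *Let $\mathcal H$ be infinite-dimensional. There are a bounded closed convex set $C$ and a hyperplane $D$ with the following property. For every $\eta>0$ and every deterministic method, there is an asymptotically nonexpansive $T:C\to C$ with $\mathrm{Fix}(T)\cap D\ne\emptyset$ on which the method does not converge weakly to a point of this set. One can require $T$ to have a rate with $\theta_1\le\eta$ and $\theta_n\le2^{-n}$ for infinitely many $n$.*

**Proof.** The rates just described form a Borel class. Given a null sequence $\{b_n\}$, choose $n_1<n_2<\cdots$ with $2^{-n_1}\le\eta$ and $b_{n_{k+1}-1}<2^{-n_k}$. Put $\theta_n=2^{-n_k}$ for $n_k\le n<n_{k+1}$, and $\theta_n=2^{-n_1}$ for $n<n_1$. This rate belongs to the class and exceeds $b_n$ infinitely often. So the class has no majorant, and Theorem 3.1 applies. ∎

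The second constraint is essential for this obstruction. To show this, let $D\subset\mathcal H$ be any nonempty closed convex set, possibly $\mathcal H$ itself, and put
$$r(z)=\|z-Tz\|+\operatorname{dist}(z,D).$$
The next algorithm combines identification in the limit [21] with Lepski's selection rule [22]. It uses none of $\theta$, $K$ and $\nu$.

---

**Algorithm 2**

**Initialization:** Take a sequence $\{z_k\}\subset C$. Enumerate all pairs $(x,\varepsilon)$ with $x\in\{z_k\}$ and $1/\varepsilon\in\mathbb N$.

**Iterative Steps:**

**Step 1.** For $i=1,\ldots,n$, find the first of the first $n$ pairs $(x,\varepsilon)$ such that, for all $0\le m\le n$ and $k\le n$,
$$T^mx\in D,\qquad\text{and}\qquad \Gamma(z_k,T^mx)\le-\varepsilon\ \text{ if }\ r(z_k)<\varepsilon\ \text{ and }\ \|z_k-x\|>2^{-i}. \tag{7}$$
Set $u_n^i=x$. If there is no such pair, set $u_n^i=z_1$.

**Step 2.** Take the largest $i\le n$ such that $\|u_n^i-u_n^h\|\le2^{1-h}$ for all $h\le i$, and set $x_n=u_n^i$.

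**Step 3.** Increase $n$ by one and go to Step 1.

---

**Theorem 3.3.** *Assume (A1) and (A2), and let $\Xi=\mathrm{Fix}(T)\cap D$. Algorithm 2 converges strongly to the solution $g^*$ of $\mathrm{EP}(\Xi,\Gamma)$ in each of the following cases.*

*(i) $\mathrm{Fix}(T)\cap\operatorname{int}D\neq\emptyset$, and $\{z_k\}$ is dense in $C$.*

*(ii) $D=\mathcal H$, and $\{z_k\}$ lists all points obtained from one starting point by finitely many steps of Algorithm 1, with $Q_k=I$ and positive rational stepsizes.*

*In particular, over $\mathrm{Fix}(T)$ alone the problem is solvable in every Hilbert space without information on $\theta$.*

**Proof.** In case (ii), $\Xi$ is nonempty by Lemma 2.3(ii). Some sequence of rational stepsizes satisfies Claim 1 of the preceding proof. Thus, in both cases, $g^*$ lies in the closure of $\{z_k\}$. Call a pair *$i$-admissible* if (7) holds for all $m$ and $k$, and write $\varrho=2^{-i}$.

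**Claim 1.** *Every $i$-admissible pair satisfies $\|x-g^*\|\le\varrho$.*

Suppose not. Apply (7) to points $z_k$ tending to $g^*$. Their residuals tend to zero, so $\Gamma(g^*,T^mx)\le-\varepsilon$ for all $m$. By Lemma 2.3(ii), the closed convex hull of the orbit of $x$ contains a fixed point $w$. The orbit lies in $D$, so $w\in\Xi$. Convexity and continuity give $\Gamma(g^*,w)\le-\varepsilon$, contrary to the definition of $g^*$.

**Claim 2.** *An $i$-admissible pair exists.*

There are points $w\in\mathrm{Fix}(T)\cap\operatorname{int}D$ in the closure of $\{z_k\}$ arbitrarily near $g^*$. In case (i), take them on a segment joining $g^*$ to a point of $\mathrm{Fix}(T)\cap\operatorname{int}D$. In case (ii), take $w=g^*$.

Since $\|T^mx-w\|\le(1+\theta_1)\|x-w\|$ for all $m$, we can choose $x\in\{z_k\}$ whose entire orbit lies in $D$ and within distance $\min\{\varrho/2,\nu\varrho^2/(16K)\}$ of $g^*$.

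By weak compactness, Lemma 2.3(i) and weak lower semicontinuity, for all small $\varepsilon\le\nu\varrho^2/8$ we have
$$z\in C,\quad r(z)<\varepsilon\quad\Longrightarrow\quad\Gamma(g^*,z)\ge-\nu\varrho^2/16 .$$
If also $\|z-x\|>\varrho$, then $\|z-g^*\|\ge\varrho/2$, and so
$$\Gamma(z,T^mx)\le\Gamma(z,g^*)+\frac{\nu\varrho^2}{16}\le-\frac{\nu\varrho^2}4-\Gamma(g^*,z)+\frac{\nu\varrho^2}{16}\le-\frac{\nu\varrho^2}8\le-\varepsilon .$$

**Claim 3.** *$x_n\to g^*$.*

A pair that is not $i$-admissible fails Step 1 for all large $n$. Hence $u_n^i$ is eventually the point of the first $i$-admissible pair, and $\|u_n^i-g^*\|\le2^{-i}$.

Fix $h$. For large $n$ this estimate holds at all levels up to $h$, so the index $h$ passes the test in Step 2. The selected index is therefore at least $h$, and
$$\|x_n-g^*\|\le\|x_n-u_n^h\|+\|u_n^h-g^*\|\le3\cdot2^{-h}.$$
Since $h$ is arbitrary, the proof is complete. ∎

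**Remark 3.4.** The restrictions in these theorems reflect real boundaries.

(i) In the proof of Theorem 3.1, $\Lambda\ge0$ on $\mathrm{Fix}(T)$. So the hyperplane may be replaced by the half-space $\{\Lambda\le0\}$. The interior condition in Theorem 3.3 therefore cannot be dropped.

(ii) If $C$ is separable and $\mathrm{Fix}(T)\cap D$ is a singleton, *weak* convergence needs no majorant. Return the point of least residual $r$ among the first $n$ terms of a dense sequence, and apply Lemma 2.3(i).

(iii) If $C$ is compact and $\mathrm{Fix}(T)\cap D\neq\emptyset$, no majorant is needed either. Take a finite $n^{-2}$-net of $C$, and form the convex hull of its points with $r\le1/n$. These hulls converge to $\mathrm{Fix}(T)\cap D$ in Hausdorff distance. Under (A2), every cluster point of the solutions of the equilibrium problems on them solves the limiting problem, so those solutions converge to $g^*$.

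## 4. Applicability and implementability

We return to the MBSEP of [1], assuming that $C$ is bounded and $\Gamma$ satisfies (A2). Its asymptotically nonexpansive mapping $\mathcal Z_0$ gives $T=\mathcal Z_0|_C$. When the constraints are consistent, each remaining one has the form required in (A3).

**(B1)** *The general system of variational inequalities.* Use the nonexpansive mapping $P_C(I-\mu_1B_1)P_C(I-\mu_2B_2)$; see [1, Lemmas 2.7 and 2.10].

**(B2)** *Continuous pseudocontractions $\mathcal Z_k:C\to C$.* Use the nonexpansive mappings $(2I-\mathcal Z_k)^{-1}$, as in [1].

**(B3)** *The lower-level equilibrium problem.* Let $\Phi:C\times C\to\mathbb R$ be monotone and zero on the diagonal. Suppose that it is upper semicontinuous in the first variable, and convex and lower semicontinuous in the second. Use its firmly nonexpansive resolvent [23].

**(B4)** *The split constraint $\mathcal Kx\in\mathrm{Fix}(\mathcal Z)$.* Here $\mathcal K\ne0$ is bounded and linear, $\mathcal Z$ is $\delta$-demimetric, and $I-\mathcal Z$ is demiclosed at zero. Use
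$$Q=I-\vartheta\mathcal K^*(I-\mathcal Z)\mathcal K,\qquad 0<\vartheta\le(1-\delta)/\|\mathcal K\|^2 .$$
For $\mathcal Kz\in\mathrm{Fix}(\mathcal Z)$, the demimetric inequality reads
$$\langle x-Qx,x-z\rangle\ge\tfrac12\vartheta(1-\delta)\|(I-\mathcal Z)\mathcal Kx\|^2 .$$
It identifies $\mathrm{Fix}(Q)$ with the constraint set and gives $\|Qx-z\|\le\|x-z\|$. It also transfers demiclosedness from $I-\mathcal Z$ to $I-Q$.

None of these mappings involves $T$, so their implicit steps are permitted by Definition 2.2.

**Theorem 4.1.** *Consider consistent MBSEPs in an infinite-dimensional Hilbert space, with $C$ bounded, $\Gamma$ as in (A2), and constraints as in (B1)–(B4). Let $\Theta$ be a nonempty analytic class of rates. One deterministic method converges strongly on all such problems with $\mathcal Z_0|_C$ of class $\Theta$ if and only if $\Theta$ has a majorant.*

**Proof.** Sufficiency follows from Theorem 3.1(ii). For necessity, take the pair $(C,D)$ of Claim 6, and put
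$$\mathcal Z_0=TP_C,\qquad B_1=B_2=0,\qquad \mathcal Z_k=I\ \ (k\ge1),\qquad \Phi=0,\qquad \Gamma(x,y)=\langle x,y-x\rangle .$$
Write $D=\{x:\mathcal Kx=\beta\}$ with $\mathcal K$ a linear functional, and let $\mathcal Z:\mathbb R\to\mathbb R$ be the constant mapping $\beta$. It is $0$-demimetric, and $\Xi=\mathrm{Fix}(T)\cap D$. A query to $\mathcal Z_0$ is a query to $T$, so Claim 6 applies. ∎

**Remark 4.2.** The summability condition in (2) is one way of supplying a majorant. Suppose that (1) holds with a summable, not necessarily monotone, sequence, and put $k_n=\max\{1,\mathrm{Lip}(T^n)\}$. Then $\log k_n\le\theta_a+\theta_{n-a}$ for $1\le a<n$. Averaging over $n/3\le a\le2n/3$ gives $k_n-1=o(1/n)$. So $T$ has a rate that is $o(1/n)$, and Algorithm 1 with $\sigma_n=1/n$ serves all summable sequences at once.

**Remark 4.3.** We do not assume, as [1] does, that $\Gamma$ is jointly weakly continuous. Together with strong monotonicity, that assumption makes every bounded feasible set compact. Indeed, $u_n\rightharpoonup u$ in $C$ would give
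$$\nu\|u_n-u\|^2\le-\Gamma(u_n,u)-\Gamma(u,u_n)\to0 .$$
Our negative results concern the noncompact case, in agreement with Remark 3.4(iii). On the other hand, [1] allows unbounded $C$, which we do not treat.

## 5. An explicit example and randomized methods

The blocks in Theorem 3.1 were built in response to the queries. We now give blocks defined by fixed formulas. They are variants of Kakutani's shift construction [24].

**Example 5.1.** Let $E=\ell_2$ have basis $e_0,e_1,\ldots$, and take $d=e_0$. The mapping
$$Sp=(0,|p_0|,|p_1|,\ldots)$$
is nonexpansive and norm preserving, and it is a dormant block. In this example subscripts on $p$ denote coordinates in $E$.

Fix $j\ge1$ and $M\ge2$. Choose $\epsilon>0$ with $(1+2^{-j})(1+2\epsilon)^M\le1+2^{1-j}$. On the unit sphere $\Sigma$ define
$$\chi(p)=\max\Big\{0,\ 2\Big(\sum_{i\ge M}p_i^2\Big)^{1/2}-1\Big\},\qquad Up=\frac{Sp+\epsilon\chi(p)e_M}{\|Sp+\epsilon\chi(p)e_M\|}.$$
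The denominator is at least $1$, so the normalization is the projection onto the unit ball. Hence $\mathrm{Lip}(U)\le1+2\epsilon$.

Let $\Sigma_M$ be the set of unit vectors whose coordinates of index less than $M$ vanish. Then $U^M(\Sigma)\subset\Sigma_M$. On the invariant set $\Sigma_M$,
$$Up=\frac{Sp+\epsilon e_M}{\sqrt{1+\epsilon^2}},$$
which is a strict contraction. Therefore $U$ has a unique fixed point $e\in\Sigma_M$. Moreover $\mathrm{Lip}(U^n)\le(1+2\epsilon)^M$ for all $n$, and $\mathrm{Lip}(U^n)\to0$.

Lemma 2.6 with $\alpha=\alpha_j$ gives an active block $T_{j,M}$ with the following properties:

(a) $\mathrm{Lip}(T_{j,M}^n)\le1+2^{1-j}$ for all $n$, and $\mathrm{Lip}(T_{j,M}^n)\le1$ for all large $n$;

(b) $T_{j,M}p=Sp$ whenever $\sum_{i\ge M-1}p_i^2\le\|p\|^2/4$.

A *configuration* assigns to each $j$ either $S$ or one of the blocks $T_{j,M}$. By (a) and (4), every configuration defines an asymptotically nonexpansive mapping (3).

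**Theorem 5.2.** *Let $\mathcal H$ be infinite-dimensional, and let $(C,D)$ be the pair from Claim 6 of Theorem 3.1. No randomized method converges weakly to a point of $\mathrm{Fix}(T)\cap D$ with probability at least $3/4$ for every asymptotically nonexpansive $T:C\to C$ for which this set is nonempty.*

**Proof.** Suppose that such a method exists. Write $x_n^W$ for its $n$th output against the configuration $W$, using the same seed for all configurations.

Let $W_1$ have all blocks equal to $S$. Obtain $W_{n+1}$ from $W_n$ by replacing one dormant block $j$, specified below, by $T_{j,M}$. Choose $M$ so large that, with probability at least $1-2^{-n}$, the $j$th components of the first $n$ queries against $W_n$ satisfy the condition in (b). This is possible because each vector satisfies that condition for all large $M$.

On this event, the first $n$ queries and answers are the same for $W_n$ and $W_{n+1}$. Each block changes at most once, so the configurations have a blockwise limit $W$. A union bound over all changes from step $n$ onwards gives
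$$\mathbb P\big(x_n^W\ne x_n^{W_n}\big)\le2^{1-n}. \tag{8}$$

We alternate odd and even phases, each containing at least one activation. In an odd phase we always choose the least dormant odd index. We end the phase when
$$\mathbb P\big(t(x_n^{W_n})>2/3\big)>0.7 .$$
This must happen. Otherwise the limit configuration has a unique solution, with $t=1$, by Claim 2 of Theorem 3.1. Fatou's lemma would then give $\liminf_n\mathbb P(t(x_n^W)>2/3)\ge3/4$, and (8) would force the phase to end.

Even phases are defined symmetrically, with the event $t(x_n^{W_n})<1/3$.

In the final configuration $W$ all blocks are active, so the problem is consistent. Let $n_1<n_2<\cdots$ be the ends of the phases, and put
$$F_k=\big\{|t(x_{n_k}^W)-t(x_{n_{k+1}}^W)|>1/3\big\}.$$
By (8), $\liminf_k\mathbb P(F_k)\ge0.4$. Hence infinitely many $F_k$ occur with probability at least $0.4$. The outputs therefore converge weakly with probability at most $0.6$, a contradiction. ∎

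## 6. Conclusions

For bounded feasible sets in infinite-dimensional Hilbert spaces, we have identified the information about an asymptotically nonexpansive constraint that a deterministic method with finitely many evaluations per iteration needs. For analytic classes of rates, an eventual majorant is necessary and sufficient. For example, knowing that $\theta_n\le1/\log\log n$ eventually is enough, whereas knowing that $\theta_n\le2^{-n}$ infinitely often is not.

The obstruction already appears with one linear constraint. It therefore applies to common fixed point problems for two mappings, and to every larger class of mappings, such as the asymptotically quasi-nonexpansive ones. For a Lipschitz, strongly monotone upper level, it disappears when $\mathrm{Fix}(T)$ is the only constraint.

Two questions remain open. We have not extended the full characterization of Theorem 3.1 to randomized methods. Also, Algorithm 2 establishes solvability and is not meant to be efficient, so a practical method with the same guarantee would be of interest.
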